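# One visible spin determines a generic, sufficiently connected kinetic Ising network with self-couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many spins of a synchronous kinetic Ising model must be recorded for the data to determine the whole network. We prove that one is enough in two settings, both with self-couplings and with parameters outside a set of measure zero. The first is the fully connected network of $N\ge 8$ spins in zero field. Apart from permutations and sign flips of the hidden spins, no other zero-field network of at most $N$ spins gives the visible spin the same stationary law. The second is the network with external fields on any strongly connected directed graph with at least twelve inputs per spin. Here uniqueness holds among all networks with fewer spins, or with as many spins and no more connections. In both settings the number of hidden spins, the wiring and all couplings can be estimated from the history of the one visible spin. For a fixed network the error is of order $1/\sqrt T$ in the data length. We do not bound the constant in this rate or give an efficient algorithm.

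## 1. Introduction

Recordings from neural and other biological networks cover a small part of the system that produces them. Any attempt to infer connectivity from such data raises a preliminary question: do the recorded units determine the network at all? If different networks give the recorded units the same statistics, neither more data nor a better algorithm can separate them.

The kinetic Ising model is a standard setting for this problem. Dunn and Roudi [1] and Tyrcha and Hertz [2] derived mean-field learning rules in the presence of hidden spins. Battistin, Hertz, Tyrcha and Roudi [3] treated networks without hidden-to-hidden couplings. They removed the hyperbolic cosines from the likelihood using $-1$ replicas and then applied Belief Propagation. In their learning experiments most spins are visible, the number of hidden spins is known, and the couplings start with their true signs. Other work has addressed the inference of hidden states [4], the error made by ignoring hidden spins [5], and the numerical selection of their number [6]. For Glauber dynamics, the graph induced on the visible sites can be provably recovered [7]. None of these works shows that the hidden part of the network is determined by the data.

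General theory does not settle the question either. The visible history is a function of a finite Markov chain. Such a process determines the transition matrix at best up to an arbitrary normalized change of basis within each visible state [8–11]. Generic identifiability theorems for hidden Markov models [12] exclude a null set of models, and kinetic Ising models, with their deterministic outputs, form a null set. Deterministic neural networks can be identified from their input–output maps [13, 14], and nonlinear networks of known topology can be identified from few measured nodes [15, 16]. Those results use the response to external inputs, whereas here only spontaneous activity is available.

In this paper we show that a single spin determines a generic network, however many spins are hidden, provided that there are self-couplings and enough connections. The uniqueness is global among networks that are no larger, and it includes the hidden-to-hidden couplings. To our knowledge, no such result was known for any bounded number of visible spins.

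As in [3], we start by removing the hyperbolic cosines. We cancel them against inverse transfer matrices. This leads to observable quantities that ignore the self-coupling of the visible spin but locally fix all remaining parameters. Consequently, if typical networks had indistinguishable partners, the partners would remain indistinguishable when that self-coupling was shifted in both. Comparing their responses reveals the inputs of the visible spin, and the argument then spreads through the graph.

Section 2 defines the model, states the results and reduces uniqueness to a regularity property. Section 3 proves regularity for the two architectures. Section 4 treats finite data.

## 2. Formulation of the model

We consider $N=H+1$ spins $x_0,\dots,x_H\in\{\pm1\}$, updated in parallel with transition matrix

$$
P(x,y)=\prod_i\frac{e^{y_ih_i(x)}}{2\cosh h_i(x)},\qquad h_i(x)=\theta_i+\sum_jW_{ij}x_j. \tag{1}
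$$

A network is a parameter vector $w=(\theta,W)$, and $\pi$ denotes its stationary distribution. Only spin $0$ is visible. Two networks are *equivalent* if they differ by permuting the hidden spins and reversing the signs of some of them. Equivalent networks have the same visible law.

We use only part of this law. Let $q(w)$ be the vector of stationary probabilities of the visible words of length at most $2^N$ that contain at most one sign change.

### 2.1. Main results

A spin that influences no other can be added without changing the data, so uniqueness needs a restriction on the size of the competing networks. We call the permitted competitors *rivals*, and consider two linear families $\Omega$.

**(A) Fully connected, zero field.** Here $N\ge8$, $\theta=0$, and $W$ is any real $N\times N$ matrix. The rivals are all zero-field networks with at most $N$ spins.

**(B) General wiring, with fields.** Let $\Gamma$ be a strongly connected directed graph without loops, in which each spin has at least $12$ inputs. The $\theta_i$ and $W_{ii}$ are free. For $i\ne j$, $W_{ij}$ is free if $j$ is an input of $i$, and zero otherwise. The rivals are all networks with fewer than $N$ spins, and all $N$-spin networks with at most $|\Gamma|$ non-zero off-diagonal couplings, where $|\Gamma|$ is the number of edges. Nothing else is assumed about their wiring.

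A property is *generic* if it holds outside the zero set of a non-zero polynomial in the variables $e^{2w_k}$, where the $w_k$ are the free parameters of $\Omega$.

**Theorem 1.** *In cases (A) and (B), a generic $w\in\Omega$ has the following property. Every rival that assigns the probabilities $q(w)$ to the same visible words has $N$ spins and is equivalent to $w$.*

The rival need not be generic. The conclusion holds with probability one when the free parameters are independent Gaussians, at any non-zero coupling strength. The graph in (B) may have bounded degree. A random directed graph with fixed connection probability satisfies (B) with probability tending to one as $N\to\infty$.

**Theorem 2.** *For each of (A) and (B) there is an estimator that uses only $x_0(1),\dots,x_0(T)$, is given neither $N$ nor $\Gamma$, and has the following property. For a fixed generic network and any initial state, it returns the correct size and wiring with probability tending to one as $T\to\infty$. Up to equivalence, its parameter error is $O(T^{-1/2})$ in probability.*

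The entries of $P$ and $\pi$ are rational in the $e^{2w_k}$. A matrix of such rational functions generically has full rank if it has full rank at one point. We use this repeatedly, checking different conditions at different points.

### 2.2. Introducing the transfer matrices

Write $x=(v,\sigma)$ and $y=(v',\tau)$, separating spin $0$ from the others. Following the notation of [3], put

$$
J=W_{00},\qquad K_b=W_{0b},\qquad L_a=W_{a0},\qquad M_{ab}=W_{ab}\qquad(1\le a,b\le H).
$$

Then $P$ consists of four blocks $P_{vv'}$ of size $n=2^H$, and $\pi$ consists of two row vectors $\pi_v$. Let $R_v$ have rows $\pi_vP_{vv}^k$ and let $O_v$ have columns $P_{vv}^k\mathbf 1$, for $0\le k<n$. Primed matrices and parameters will refer to a second network.

The following lemma is the classical equivalence theorem [9–11] in the form that we need.

**Lemma 3.** *Suppose that $R_\pm$ and $O_\pm$ are invertible. A network with at most $N$ spins and the same word probabilities $q$ has exactly $N$ spins, and*

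$$
P'_{vv'}=S_v^{-1}P_{vv'}S_{v'},\qquad S_v\mathbf 1=\mathbf 1, \tag{2}
$$

*where $S_v=O_v(O'_v)^{-1}$.*

*Proof.* Writing $v^k$ for a run of $k$ symbols $v$, we have

$$
(R_vO_v)_{kl}=\Pr[v^{k+l+1}],\qquad (R_vP_{vv'}O_{v'})_{kl}=\Pr[v^{k+1}v'^{\,l+1}].
$$

These are entries of $q$. The same formulas hold for the second network, with the same range of $k,l$. Thus $R'_vO'_v$ has rank $n$, which forces $N'=N$ and makes $R'_v,O'_v$ invertible. The matrices

$$
(R_vO_v)^{-1}R_vP_{vv'}O_{v'}=O_v^{-1}P_{vv'}O_{v'} \tag{3}
$$

therefore agree in the two networks. Finally, $O_v$ and $O'_v$ both have first column $\mathbf 1$. ∎

Our task is to show that this change of basis is a relabelling of spins.

### 2.3. Cancelling the hyperbolic cosines

Define

$$
E=\operatorname{diag}(e^{K\cdot\sigma}),\quad F=\operatorname{diag}(e^{L\cdot\sigma}),\quad \Theta=\operatorname{diag}\big(e^{\sum_{a\ge1}\theta_a\sigma_a}\big),\quad C(\sigma,\tau)=e^{\tau\cdot M\sigma}.
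$$

Equation (1) becomes

$$
P_{vv'}=e^{v'(\theta_0+Jv)}\,\mathcal N_v^{-1}E^{v'}CF^v\Theta,
$$

where the diagonal matrix $\mathcal N_v$ contains all the hyperbolic cosines. When $M$ is diagonal with non-zero entries, $C$ is a tensor product of invertible matrices. Hence $C$ is generically invertible.

The normalization cancels from $B_v=P_{v-}^{-1}P_{v+}$. With $Q=C^{-1}E^2C$ we find

$$
B_v=e^{2(\theta_0+Jv)}\,\Theta^{-1}F^{-v}QF^v\Theta,
$$

and therefore

$$
Y:=B_-^{-1}B_+=e^{4J}(F\Theta)^{-1}X(F\Theta),\qquad X=F^2Q^{-1}F^{-2}Q. \tag{4}
$$

The commutator $X$ depends only on $K,L,M$ and has determinant one. In particular, $\det Y=e^{4Jn}$.

We now define a direction $\xi$ in parameter space, a matrix $G$, and a list of invariants $\chi$.

- In case (A), let $\xi=\partial_J$ and $G=e^{-4J}Y$. Let $\chi$ be the coefficients of the characteristic polynomial of $G$.
- In case (B), let $\xi=\partial_J-\partial_{\theta_0}$ and $G=P_{++}$. Let $\chi$ be the coefficients of the characteristic polynomial of $G$, together with the entries of $e^{-4J}O_+^{-1}YO_+$.

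Moving from $w$ to $w+t\xi$ adds $tc_v$ to $h_0(v,\sigma)$, where $c_v=v$ in (A) and $c_v=v-1$ in (B). In both cases $c_-\ne0$, and **$G$ and $\chi$ are constant along $\xi$**.

Suppose that (2) holds and that $C$ and $O_+$ are invertible. Then $Y'=S_+^{-1}YS_+$ and $O'_+=S_+^{-1}O_+$. Thus $\chi$ is defined and smooth near $w'$, and

$$
J'=J,\qquad G'=S_+^{-1}GS_+,\qquad \chi(w')=\chi(w). \tag{5}
$$

All these constructions can be made with any spin in the role of spin $0$. We call $w\in\Omega$ *regular* if the following hold for every such choice.

- **(R1)** $C$, $R_\pm$ and $O_\pm$ are invertible.
- **(R2)** The map $(J,\chi)$ on $\Omega$ has injective differential at $w$.
- **(R3)** The vectors $G^k\mathbf 1$, $k\ge0$, span $\mathbb R^n$.
- **(R4)** Different configurations of the inputs of the chosen spin give different values of $K\cdot\sigma$.

**Proposition 4.** *In cases (A) and (B), a generic network is regular.*

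We prove this in section 3.

### 2.4. Revealing the hidden spins

We use the following standard facts about semialgebraic sets [17, 18].

- They are closed under Boolean operations and projections.
- One with empty interior lies in the zero set of a non-zero polynomial.
- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

We apply them in the coordinates $e^{2w_k}$.

*Proof of Theorem 1.* By Lemma 3, it suffices to consider rivals with $N$ spins. These lie in finitely many linear families $\Omega'$: the zero-field family in (A), and the families with fields and self-couplings on graphs with at most $|\Gamma|$ edges in (B). Each satisfies $\dim\Omega'\le\dim\Omega$ and contains the direction $\xi$ at every spin.

Fix $\Omega'$. The set of regular $w$ having an inequivalent partner in $\Omega'$ with the same $q$ is semialgebraic. We must show that its interior is empty.

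Suppose otherwise. Then there are a connected open set $V$ of regular networks and a $C^1$ map $f:V\to\Omega'$ that assigns such a partner to each $w\in V$. Lemma 3 gives a continuous invertible matrix $S=S(w)$ of size $2^N$ with

$$
P'=S^{-1}PS,\qquad S\mathbf 1=\mathbf 1.
$$

Let $Z_i$ be the diagonal matrix that multiplies by the value of spin $i$. Call spin $i$ *matched* if $S^{-1}Z_iS=\pm Z_{i'}$ throughout $V$, for a fixed sign and index $i'$. Spin $0$ is matched to itself with the plus sign. We show that the inputs of a matched spin are matched.

Let $i$ be matched. Apply a fixed signed permutation to the rival, changing $\Omega'$, $f$ and $S$ accordingly, so that $S$ commutes with $Z_i$. Use the notation of sections 2.2 and 2.3 with $i$ in the role of $0$. Then $S=S_+\oplus S_-$, and (2) holds.

*Step 1: the partner moves along $\xi$.* By (5),

$$
d(J,\chi)_{f(w)}\circ df_w=d(J,\chi)_w.
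$$

The right side is injective by (R2), so $df_w$ is injective. Since $\dim\Omega'\le\dim\Omega$, it is bijective. It follows that $d(J,\chi)_{f(w)}$ is injective on $\Omega'$. This map sends both $df_w(\xi)$ and $\xi$ to $(1,0)$. Hence $df_w(\xi)=\xi$ throughout $V$, and for small $t$,

$$
f(w+t\xi)=f(w)+t\xi. \tag{6}
$$

*Step 2: the change of basis is constant.* By (6), both $G$ and $G'$ are independent of $t$. Since $S_+(t)^{-1}G^k\mathbf 1=G'^k\mathbf 1$, condition (R3) shows that $S_+(t)$ is constant. Both $B_+$ and $B'_+$ are multiplied by $e^{2tc_+}$, so $S_-=B_+S_+(B'_+)^{-1}$ is constant too.

*Step 3: it preserves the local field.* Put $h(\sigma)=h_i(-1,\sigma)$. In both networks,

$$
P_{--}(t)=e^{-tc_-}D(t)P_{--}(0),\qquad D(t)=\operatorname{diag}\frac{\cosh h}{\cosh(h+tc_-)}.
$$

Since $P_{--}$ is invertible, step 2 gives $D(t)S_-=S_-D'(t)$. For $t\ne0$ the ratio defining $D(t)$ is a strictly monotone function of $h$. Thus $S_-(\sigma,\tau)\ne0$ implies $h(\sigma)=h'(\tau)$, which means that

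$$
S_-^{-1}\operatorname{diag}(h)\,S_-=\operatorname{diag}(h'). \tag{7}
$$

Both networks satisfy $P_{-+}=\operatorname{diag}(e^{2h})P_{--}$. By (7), $P'_{-+}=S_-^{-1}P_{-+}S_-$. Comparison with (2) gives $S_+=S_-$.

*Step 4: it preserves the individual inputs.* Taking traces in (7) shows that $h$ and $h'$ have the same constant term. So $S_-$ conjugates $\operatorname{diag}(K\cdot\sigma)$ to $\operatorname{diag}(K'\cdot\sigma)$. Taking traces of exponentials gives

$$
\prod_b\cosh(zK_b)=\prod_b\cosh(zK'_b)\qquad(z\in\mathbb C).
$$

The zeros nearest the origin determine $\max_b|K_b|$. Dividing out that factor and repeating, we find that $K'$ is a signed permutation of $K$.

For an input $b$ of $i$, (R4) gives a polynomial that maps $K\cdot\sigma$ to $\sigma_b$ for every $\sigma$. The same polynomial maps $K'\cdot\sigma$ to $\pm\sigma_{b'}$ for some $b'$. As $S_+=S_-$, we obtain $S^{-1}Z_bS=\pm Z_{b'}$. By continuity, the sign and index are constant on $V$. So $b$ is matched.

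By strong connectivity, every spin is matched. The map $i\mapsto i'$ is injective, because $Z_i\ne\pm Z_j$ for $i\ne j$. After replacing the original partner by an equivalent network, $S$ therefore commutes with every $Z_i$. It is then diagonal, and $S\mathbf 1=\mathbf 1$ makes it the identity. Thus $P'=P$. By (1), $P$ determines all the $h_i$, so the two networks coincide. This contradicts the choice of $f$. ∎

## 3. Regularity of the two architectures

We now prove Proposition 4. The hypotheses do not single out any spin, so it suffices to treat spin $0$. Condition (R4) and the invertibility of $C$ are generic. The remaining conditions are rank conditions, and we need only find points where they hold.

### 3.1. Slow hidden spins

Put $\varepsilon_a=e^{-2M_{aa}}$, and let $u$ collect all the other parameters. Fix $v$ and write $A=P_{vv}$. In state $(v,\sigma)$, the visible spin keeps its value with probability $p(\sigma)=(1+e^{-2vh_0})^{-1}$. Hidden spin $a$ flips with probability

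$$
\frac{\varepsilon_ar_a}{1+\varepsilon_ar_a},\qquad r_a=e^{-\sigma_ag_a},\qquad g_a=2\Big(\theta_a+L_av+\sum_{b\ne a}M_{ab}\sigma_b\Big). \tag{8}
$$

Thus $A$ extends smoothly to $\varepsilon=0$, where it equals $\operatorname{diag}(p)$.

Call $A$ *$\eta$-resolved* if all $\varepsilon_a\in(0,\eta)$, its spectrum is simple, and its spectral projectors $\Pi_\sigma$ are at distance less than $\eta$ from the corresponding coordinate projectors.

**Lemma 5.** *Let $u$ range over a compact set. For all sufficiently small $\eta$, if $A$ is $\eta$-resolved then $R_v$ and $O_v$ are invertible.*

*Proof.* By the Vandermonde determinant, it is enough that $\Pi_\sigma\mathbf 1\ne0$ and $\pi_v\Pi_\sigma\ne0$ for all $\sigma$. The first is immediate. The second follows if $\pi$ is bounded below uniformly in small $\varepsilon$.

The flip probability of spin $a$ lies in $[c\varepsilon_a,c'\varepsilon_a]$ for constants $0<c<c'$. Generate the stationary chain from independent uniform variables on $[0,1]$, setting a spin to $+1$ when its variable falls below its conditional probability of $+1$. Spin $a$ keeps its value when its variable lies in $(c'\varepsilon_a,1-c'\varepsilon_a)$. Whatever the state, it is forced to $+1$ below $c\varepsilon_a$ and to $-1$ above $1-c\varepsilon_a$.

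The most recent variable outside the first interval therefore forces a prescribed value with probability $c/2c'$. The last variable of spin $0$ also forces a prescribed value with probability bounded below. These events are independent across spins, which gives the bound. ∎

### 3.2. Fully connected networks in zero field

Choose $K$ with distinct sums $K\cdot\sigma$. Then $\operatorname{diag}(p)$ has simple spectrum, so $A$ is $\eta$-resolved for small $\varepsilon$. Lemma 5 gives (R1).

For (R2) and (R3) we study $X$ near diagonal $M$.

#### 3.2.1. Uncoupled hidden spins

For a single hidden spin with self-coupling $m\neq0$, and with $Z=\operatorname{diag}(1,-1)$,

$$
Q=\cosh2K+\tilde Z\sinh2K,\qquad \tilde Z=C^{-1}ZC=\frac1{\sinh2m}\begin{pmatrix}\cosh2m&1\\-1&-\cosh2m\end{pmatrix}. \tag{9}
$$

Since $\det Q=1$, multiplication gives $\operatorname{tr}X=2-4Q_{12}Q_{21}\sinh^22L$. The eigenvalues of $X$ are therefore $e^{\pm4\psi}$, where

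$$
\sinh2\psi=\frac{\sinh2K\,\sinh2L}{\sinh2m}. \tag{10}
$$

For $M=\operatorname{diag}(m_a)$, the matrices $X$ and $G$ are tensor products of single-spin matrices. Their eigenvalues are $e^{4\varphi_s}$, with $\varphi_s=\sum_as_a\psi_a$ and $s\in\{\pm1\}^H$. We work with $K_a,L_a,m_a>0$, in the open dense set where these sums are distinct.

There, (R3) holds if $\mathbf 1$ is not an eigenvector of any single-spin factor $(FQF^{-1})^{-1}(F^{-1}QF)$ of $G$. As $L\to\infty$, the directions of $FQF^{-1}\mathbf 1$ and $F^{-1}QF\mathbf 1$ tend to the two different coordinate axes. So (R3) holds for large $L_a$.

#### 3.2.2. Switching on hidden-to-hidden couplings

The following identity gives all the derivatives that we need.

**Lemma 6.** *Suppose that $M$ is block diagonal for a partition of the hidden spins into two groups, and that $e^{4\varphi}$ is a simple eigenvalue of $X$. If $a$ and $b$ lie in different groups, then*

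$$
\frac{\partial\varphi}{\partial M_{ab}}=\frac{\partial\varphi}{\partial L_a}\,\frac{\partial\varphi}{\partial K_b}. \tag{11}
$$

*Proof.* Set $J=-\varphi$, so that $Y$ has the simple eigenvalue $1$. Let $U$ have blocks $U_{vv'}=e^{-\varphi vv'}E^{v'}CF^v$, and note that $B_v=U_{v-}^{-1}U_{v+}$. Choose right and left eigenvectors $\beta_+$ and $\alpha_+^{\mathsf T}U_{++}$ of $Y$ for this eigenvalue, with product $1$. Put

$$
\beta_-=-B_+\beta_+,\qquad \alpha_-^{\mathsf T}=-\alpha_+^{\mathsf T}U_{++}U_{-+}^{-1}.
$$

Then $\beta$ and $\alpha$ span the right and left kernels of $U$.

Define weights $\rho_{vv'}(\sigma,\tau)=vv'\alpha_v(\sigma)U_{vv'}(\sigma,\tau)\beta_{v'}(\tau)$, and write $\langle\cdot\rangle_{vv'}$ for summation against them. The kernel equations say that the $\sigma$-marginal depends only on $v$ and the $\tau$-marginal only on $v'$. In particular, each $\rho_{vv'}$ has total weight $1$. Differentiating $U\beta=0$ gives $\alpha^{\mathsf T}(dU)\beta=0$, and hence

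$$
\frac{\partial\varphi}{\partial K_b}=\frac12\sum_vv\langle\sigma_b\rangle_v,\quad
\frac{\partial\varphi}{\partial L_a}=\frac12\sum_{v'}v'\langle\tau_a\rangle_{v'},\quad
\frac{\partial\varphi}{\partial M_{ab}}=\frac14\sum_{v,v'}vv'\langle\tau_a\sigma_b\rangle_{vv'}.
$$

For block diagonal $M$ we have $\varphi=\varphi^{(1)}+\varphi^{(2)}$ and $U_{vv'}=U^{(1)}_{vv'}\otimes U^{(2)}_{vv'}$. The kernel vectors are $\beta_v=v\,\beta_v^{(1)}\otimes\beta_v^{(2)}$ and $\alpha_v=v\,\alpha_v^{(1)}\otimes\alpha_v^{(2)}$. Thus $\rho_{vv'}=\rho^{(1)}_{vv'}\otimes\rho^{(2)}_{vv'}$, and $\langle\tau_a\sigma_b\rangle_{vv'}=\langle\tau_a\rangle_{v'}\langle\sigma_b\rangle_v$. This proves (11). ∎

We expand $\varphi_s$ in the rescaled off-diagonal couplings

$$
z_{ab}=M_{ab}\,\psi_{a,L}\,\psi_{b,K},
$$

where the subscripts $K,L$ denote derivatives of (10). By (11), the first-order term is $\sum_{a\ne b}s_as_bz_{ab}$.

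If $\{a,b\}\ne\{c,d\}$, identity (11) remains valid when $M_{cd}$ alone is switched on. Differentiating it in $M_{cd}$ gives, at diagonal $M$,

$$
\frac{\partial^2\varphi_s}{\partial M_{ab}\partial M_{cd}}=\big(s_b\psi_{b,K}\,\partial_{L_a}+s_a\psi_{a,L}\,\partial_{K_b}\big)\big(s_cs_d\,\psi_{c,L}\psi_{d,K}\big). \tag{12}
$$

This vanishes for disjoint pairs. If $\{a,b\}=\{c,d\}$, the tensor product structure shows that the second derivative depends on $s$ only through $s_a,s_b$.

Put $t=\tanh2\psi$. From (10), $\psi_K=t\coth2K$ and $\psi_L=t\coth2L$. Differentiating again,

$$
\frac{\psi_{KL}}{\psi_K\psi_L}=\gamma,\qquad\frac{\psi_{KK}}{\psi_K^2}=\gamma-\kappa,\qquad\frac{\psi_{LL}}{\psi_L^2}=\gamma-\ell,
$$

where

$$
\gamma=\frac{2(1-t^2)}t,\qquad\kappa=\frac2{t\cosh^22K},\qquad\ell=\frac2{t\cosh^22L}.
$$

For positive $K,L,m$, the variables $(\psi,\kappa,\ell)$ are smooth coordinates. Thus $(\psi_a,\kappa_a,\ell_a,z_{ab})$ are local coordinates for $(K,L,M)$.

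Write $\varphi_s$ as a multilinear polynomial in $s$, and put $\nu_{ab}=z_{ab}+z_{ba}$. By (12), its coefficients of degrees one, two and three are

$$
\begin{aligned}
\hat\varphi_a&=\psi_a+O(|z|),\\
\hat\varphi_{ab}&=\nu_{ab}+O(|z|^2),\\
\hat\varphi_{abc}&=\sum_{\rm cyc}\gamma_b\nu_{ab}\nu_{bc}-\Phi_{abc}+O(|z|^3),
\end{aligned} \tag{13}
$$

where

$$
\Phi_{abc}=\sum_{\rm cyc}\big(\kappa_bz_{ab}z_{cb}+\ell_bz_{ba}z_{bc}\big).
$$

Each cyclic sum runs over the three choices of the central index.

**Lemma 7.** *For $H\ge7$, the polynomial map $(z,\kappa,\ell)\mapsto(\nu,\Phi)$ has injective differential on a dense open set.*

*Proof.* It suffices to find one such point, without any positivity constraint. Index the spins by $\mathbb Z/H\mathbb Z$. Take $\kappa_a=0$, $\ell_a=1$, $z_{a,a+1}=1$ and $z_{a,a+3}=\omega$, with all other $z_{ab}$ zero and $\omega\ne0$ small.

Use commuting symbols $e_a$ with $e_a^2=0$, and write $[a,b,c]=e_ae_be_c$. Encode $\Phi$ as $\sum\Phi_{abc}[a,b,c]$, summed over unordered triples. A variation with $\delta\nu=0$ has $\delta z$ antisymmetric, and so has one free entry per unordered pair.

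The derivatives of $\Phi$ in the $\ell_a$ and the $\kappa_a$ are the translates of $\omega[0,1,3]$ and $\omega[0,2,3]$. These involve $2H$ distinct monomials, and we work modulo their span.

The derivative for the pair $\{a,b\}$ is $e_ae_b(o_a-o_b)$, where $o_a=e_{a+1}+\omega e_{a+3}$. For the pair $\{0,j\}$ it is

$$
\begin{aligned}
\Delta_1&\equiv-[0,1,2]-\omega[0,1,4],\\
\Delta_2&\equiv[0,1,2]-\omega[0,2,5],\\
\Delta_j&\equiv[0,1,j]-[0,j,j+1]+O(\omega),\qquad3\le j\le H/2.
\end{aligned}
$$

Replace $\Delta_2$ by $-(\Delta_1+\Delta_2)/\omega\equiv[0,1,4]+[0,2,5]$, and do likewise for its translates. It is enough to prove independence in the limit $\omega\to0$. We describe a triple by its cyclic gaps. The discarded monomials have gaps $(1,2,H-3)$ and $(1,H-3,2)$.

The $H$ translates of $[0,2,5]$ are distinct and have gaps $(2,3,H-5)$. They are the only monomials present with no gap equal to $1$. So the replacements of $\Delta_2$ cannot occur in a linear relation.

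Next, $[0,j,j+1]$ has gaps $(1,H-j-1,j)$, of which the last two are at least $3$. It is not discarded, and it is not a translate of $[0,1,2]$. It can be a translate of $[0,1,j']$ only if $j=j'=H/2$, and in that case both arise from the same unordered pair. So each vector with $j\ge3$ contains a monomial found in no other remaining vector.

This leaves the translates of $[0,1,2]$, which are independent. ∎

Now replace $z$ by $\eta z$ in (13), and divide the second and third lines by $\eta$ and $\eta^2$. The resulting map is analytic at $\eta=0$. There, a vector in the kernel of its differential has $\delta\psi=\delta\nu=0$. Since $\gamma$ depends only on $\psi$, it also has $\delta\Phi=0$.

By Lemma 7, we can choose an admissible base point at which this kernel is zero. It remains zero for small $\eta\ne0$. Simple eigenvalues are locally smooth functions of the characteristic polynomial, so $d\chi$ is injective in $(K,L,M)$ at such a point. This proves (R2) and completes case (A).

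### 3.3. General wiring with fields

Number the hidden spins by increasing distance to spin $0$. Then each hidden spin $k$ is an input of some $j<k$.

#### 3.3.1. Separating the time scales

For an $\eta$-resolved matrix, the eigenvalues satisfy $\delta\lambda_\sigma=\operatorname{tr}(\Pi_\sigma\,\delta A)$. A variation of the local field of hidden spin $a$ changes every entry of $A$ by $O(\varepsilon_a)$. Computing the diagonal entries from (8), we obtain

$$
\begin{aligned}
\delta\lambda_\sigma&=2\varepsilon_a\big[p\,\sigma_ar_a\,\delta h_a+O(\eta)\big]&&\text{when $h_a$ is varied},\\
\delta\lambda_\sigma&=2v\,p(1-p)\,\delta h_0+O(\eta)&&\text{when $h_0$ is varied}.
\end{aligned} \tag{14}
$$

The right sides are evaluated at $\sigma$. The errors are uniform for bounded $u$ and bounded variations.

**Lemma 8.** *For every $u_*$ and $\eta>0$, there are $\varepsilon$ and $u$ with $|u-u_*|<\eta$ for which $A$ is $\eta$-resolved.*

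*Proof.* We may assume $\eta$ small. When $\varepsilon_{k+1}=\dots=\varepsilon_H=0$, the matrix $A$ is block diagonal, with blocks indexed by $(\sigma_{k+1},\dots,\sigma_H)$. We arrange by induction on $k$ that $\varepsilon_1,\dots,\varepsilon_k\in(0,\eta)$, that $|u-u_*|<\eta$, and that each block has simple spectrum with projectors at distance less than $\eta$ from the coordinate projectors. The case $k=0$ is trivial.

Suppose this holds for $k-1$, and let $k$ be an input of $j<k$. Formula (14) applies within each block. For small $\eta$ it gives $\partial\lambda_\sigma/\partial\theta_j\ne0$ for every $\sigma$.

In the blocks with $\sigma_k=\pm1$, the parameters $\theta_j$ and $W_{jk}$ enter only through $\theta_j\pm W_{jk}$. Vary their sum and keep their difference fixed. Every eigenvalue of the plus blocks moves at non-zero speed, while the minus blocks stay fixed. An arbitrarily small variation therefore makes the two spectra disjoint.

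The blocks obtained by merging $\sigma_k=\pm1$ now have simple spectrum. A sufficiently small $\varepsilon_k>0$ preserves this and all the strict inequalities. ∎

Lemmas 5 and 8, applied to each $v$, give (R1). Since $G=P_{++}$, they also give (R3). It remains to prove (R2).

#### 3.3.2. The spectrum of $P_{++}$

Take $v=+1$. The matrix $P_{++}$ depends only on

$$
w_+=\big(\theta_0+J,\ K,\ (\theta_a+L_a)_{a\ge1},\ M\big).
$$

Let $I_a$ be the set of hidden inputs of spin $a$, so that $|I_a|\ge11$. By (14), after rescaling rows and columns, the columns of the Jacobian $\partial\lambda/\partial w_+$ are within $O(\eta)$ of the displayed bases of

$$
\mathcal T_0=(1-p)\operatorname{span}\{1,\sigma_b:b\in I_0\},\qquad \mathcal T_a=\sigma_ar_a\operatorname{span}\{1,\sigma_a,\sigma_b:b\in I_a\}.
$$

**Lemma 9.** *For some $u_*$, the sum $\mathcal T_0+\dots+\mathcal T_H$ is direct.*

The proof concentrates exponentials on Hamming balls, a device used for restricted Boltzmann machines in [19].

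*Proof.* Every finite directed graph has a vertex whose out-degree is at most its in-degree. Remove such a vertex from the hidden graph, place it last, and repeat. In the resulting order, which we use only in this proof, each $a$ is an input of at most $|I_a|$ earlier spins. Fix $p$, and choose the affine functions $g_a$ in this order.

Consider spin $a$, and put $d=|I_a|$. Given a function of $\sigma$, set the spins outside $I_a\cup\{a\}$ to $+1$ and take the coefficient of $\sigma_a$. The result is a function on $\{\pm1\}^d$.

This operation kills an earlier $\mathcal T_b$ unless $a\in I_b$. It maps $\mathcal T_0$ and each remaining earlier $\mathcal T_b$ into a space of dimension at most $d+2$. The image $\mathcal U$ of all these spaces therefore has dimension at most $(d+1)(d+2)$.

The basis of $\mathcal T_a$ is mapped to $\cosh g_a$, $-\sinh g_a$ and $\sigma_b\cosh g_a$. It suffices to make

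$$
e^{g_a},\qquad e^{-g_a},\qquad\sigma_b\cosh g_a\quad(b\in I_a) \tag{15}
$$

independent modulo $\mathcal U$.

Choose a set of $\dim\mathcal U$ points on which restriction of $\mathcal U$ is injective. For $d\ge11$ we have $(d+1)(d+2)^2<2^d$. So there is a point $\zeta$ such that $\zeta$, $-\zeta$ and the $d$ neighbours of $\zeta$ all avoid this set. The indicators of these $d+2$ points are independent modulo $\mathcal U$.

After rescaling, those indicators are the limits as $s\to\infty$ of $e^{\pm s\zeta\cdot\sigma}$ and $(1-\zeta_b\sigma_b)e^{s\zeta\cdot\sigma}$. Hence $e^{\pm s\zeta\cdot\sigma}$ and $\sigma_be^{s\zeta\cdot\sigma}$ are independent modulo $\mathcal U$ for a large fixed $s$. These functions are in turn the rescaled limits of (15) for $g_a=\beta+s\zeta\cdot\sigma$ as $\beta\to\infty$. A large finite $\beta$ completes the step. ∎

By Lemmas 8 and 9, the characteristic polynomial of $P_{++}$ generically has injective differential in $w_+$.

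#### 3.3.3. The couplings leaving the visible spin

At a generic point, consider a variation with $\delta J=0$ and $\delta\chi=0$. We have just shown that $\delta w_+=0$. Hence

$$
\delta\theta_0=0,\qquad\delta K=0,\qquad\delta M=0,\qquad\delta\theta_a=-\delta L_a.
$$

The matrices $O_+$, $Q$ and $F\Theta$ are then unchanged to first order. By (4), the second part of $\chi$ gives

$$
0=\delta X=2F^2[\Lambda,Q^{-1}]F^{-2}Q,\qquad\Lambda=\operatorname{diag}(\delta L\cdot\sigma).
$$

So $\Lambda$ commutes with $Q$. Equivalently,

$$
\delta L\cdot(\sigma-\tau)=0\quad\text{whenever }Q(\sigma,\tau)\ne0. \tag{16}
$$

For a hidden spin $a$, choose a path to $0$ with decreasing indices. Keep only the couplings on this path, together with non-zero hidden self-couplings. Then $Q$ acts only on the hidden spins of the path.

We claim that the path couplings can be chosen so that $[Q,Z_a]\ne0$. For a path of length one this follows from (9). Suppose that it holds for a path starting at $b$, with matrix $Q_b$, and attach $a$ with coupling $M_{ba}=\mu$. Then $C$ is multiplied on the right by $1+\mu Z_b\otimes\tilde Z_a+O(\mu^2)$, so

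$$
Q=Q_b\otimes1+\mu\,[Q_b,Z_b]\otimes\tilde Z_a+O(\mu^2).
$$

By (9), this does not commute with $Z_a$ for small $\mu\ne0$. The claim follows by induction.

Thus, for each $a$, some entry $Q(\sigma,\tau)$ with $\sigma_a\ne\tau_a$ and $\sigma_b=\tau_b$ for all $b>a$ is not identically zero on $\Omega$. Generically, all $H$ of these entries are non-zero. The corresponding equations (16) form a triangular system, which gives $\delta L=0$. This proves (R2) and completes the proof of Proposition 4. ∎

## 4. Learning from a finite history

*Proof of Theorem 2.* List the candidate families by number of spins. In (B), list those of equal size by number of edges. From the data, compute the empirical frequencies of all words of length at most $\log T$ with at most one sign change.

Select the first family containing a network that fits every frequency within $T^{-1/3}$, and give an arbitrary output if there is none. Within the selected family, choose $\hat w$ to minimize $\|q(\hat w)-\hat q\|$ up to an error $1/T$. Here $\hat q$ is the empirical version of $q$ for that number of spins.

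We first exclude one more exceptional set, to deal with parameters tending to infinity. By (3) and (4), $(J,\chi)$ is locally a smooth function of $q$. So (R2) makes $q$ an immersion at regular points.

For a family $\Omega'$ of $N$-spin rivals, use the bounded coordinates $(1+e^{-2w'_k})^{-1}$. The graph of $q$ is semialgebraic and has dimension at most $\dim\Omega$. The frontier of a non-empty semialgebraic set, meaning its closure minus the set itself, has strictly smaller dimension than the set [18]. Hence all limits of $q$ along sequences tending to infinity in $\Omega'$ lie in a semialgebraic set of dimension less than $\dim\Omega$. Since $q$ is an immersion, $q(w)$ avoids this set for generic $w$.

Fix such a $w$, regular and satisfying Theorem 1. Any sequence of $N$-spin rivals whose word probabilities tend to $q(w)$ is bounded. It therefore approaches the finite equivalence class of $w$.

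The chain (1) has positive entries and mixes geometrically. Each of the $O(\log^2T)$ frequencies has mean squared error $O(\log T/T)$. By Chebyshev's inequality, the true family passes the test with probability tending to one. For the fixed set of words in $q$, we also have $\|\hat q-q(w)\|=O(T^{-1/2})$ in probability.

Only finitely many families precede the true one. Those with fewer spins stay at a positive distance from $q(w)$, because their $n\times n$ matrix $R'_+O'_+$ is singular. Those with $N$ spins also stay at a positive distance, unless they contain a network equivalent to $w$. With probability tending to one, the selected family therefore contains such a network and has no more edges than the true family. All edge couplings of $w$ are non-zero by (R4), so its wiring is correct up to relabelling.

On this event,

$$
\|q(\hat w)-q(w)\|\le2\|\hat q-q(w)\|+1/T.
$$

So $\hat w$ approaches the equivalence class of $w$ in probability. Near each point of that class $q$ is an immersion, and the parameter error is at most a constant times the left side. ∎

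## 5. Discussion

We have shown that, in the two families considered, the spontaneous activity of one spin generically determines the smallest network that can produce it. In these families, heavy subsampling does not by itself create an ambiguity beyond the relabelling of hidden spins.

The matrix $M$ of couplings among hidden spins, including their self-couplings, is essential. If $M=0$, as in [3], the visible history is a second-order Markov chain. With $N_{\rm v}$ visible spins its law has fewer than $8^{N_{\rm v}}$ parameters, while the fully connected model has $2N_{\rm v}N_{\rm h}$ couplings to and from its $N_{\rm h}$ hidden spins. Identification then requires $N_{\rm v}$ to grow at least logarithmically with $N_{\rm h}$. Such networks belong to the exceptional set of Theorem 1. The couplings that prevent the likelihood from factorizing in time also allow a single spin to carry information about arbitrarily many others.

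Our results concern identifiability and long recordings of a fixed network. The proof uses words of length up to $2^N$, and the constant in Theorem 2 may be very large. It would be useful to know how the required data length falls as more spins are recorded.

We do not claim that eight spins or twelve inputs are optimal thresholds. The proof varies the self-couplings continuously, so it does not cover $W_{ii}=0$ or binary bonds. Sparse networks in zero field also remain open. The reduction in section 2.4 does not depend on the particular architecture, so for those networks it would suffice to verify (R1)–(R4).

## References

[1] Dunn B and Roudi Y 2013 *Phys. Rev. E* **87** 022127

[2] Tyrcha J and Hertz J 2014 *Math. Biosci. Eng.* **11** 149

[3] Battistin C, Hertz J, Tyrcha J and Roudi Y 2015 *J. Stat. Mech.* P05021 (arXiv:1412.1727)

[4] Bachschmid-Romano L and Opper M 2014 *J. Stat. Mech.* P06013

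[5] Dunn B and Battistin C 2016 The appropriateness of ignorance in the inverse kinetic Ising model, arXiv:1612.06185

[6] Hoang D-T, Jo J and Periwal V 2019 Data-driven inference of hidden nodes in networks, arXiv:1901.04122

[7] Gaitonde J, Moitra A and Mossel E 2024 Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics, arXiv:2409.05284

[8] Blackwell D and Koopmans L 1957 *Ann. Math. Stat.* **28** 1011

[9] Gilbert E J 1959 *Ann. Math. Stat.* **30** 688

[10] Fredkin D R and Rice J A 1986 *J. Appl. Probab.* **23** 208

[11] Kienker P 1989 *Proc. R. Soc. Lond. B* **236** 269

[12] Allman E S, Matias C and Rhodes J A 2009 *Ann. Stat.* **37** 3099

[13] Albertini F and Sontag E D 1993 *Neural Networks* **6** 975

[14] Fefferman C 1994 *Rev. Mat. Iberoam.* **10** 507

[15] Vizuete R and Hendrickx J M 2024 Nonlinear network identifiability with full excitations, arXiv:2405.07636

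[16] Vanelli M and Hendrickx J M 2024 Local identifiability of networks with nonlinear node dynamics, arXiv:2412.08472

[17] van den Dries L 1998 *Tame Topology and O-minimal Structures* (Cambridge: Cambridge University Press)

[18] Bochnak J, Coste M and Roy M-F 1998 *Real Algebraic Geometry* (Berlin: Springer)

[19] Cueto M A, Morton J and Sturmfels B 2009 Geometry of the restricted Boltzmann machine, arXiv:0908.4425
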